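# Nearly Optimal Prompt Bit Extraction and Sharper Simulation of Barely Random Algorithms in the Random-Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Karavasilis and Zhang extract a bit from a randomly ordered input as soon as two distinct items have appeared. We call such a process *prompt*. In the large-input limit, their bit equals 1 with probability between $1/2$ and $2-\sqrt2\approx0.586$. We narrow this range to $[1/2,\,0.5636]$, and to $[0.478,\,0.522]$ if deviations on both sides of $1/2$ are allowed. On $n$ items, both ranges hold up to an error of $18/n$. Over an infinite item domain, no prompt process improves either constant by more than $0.0002$.

We then show that two broad classes of problems need not pay for this bias. For every packing problem with additive values and revoking, a strictly $\rho$-competitive algorithm with $q$ equally likely seeds has a deterministic random-order simulation with ratio $\rho/(1-8q/n)$ whenever $n>8q$. The simulation does not know $n$ and allows repeated items. For real-time single-machine throughput with equal lengths or preemption, we simulate 1-bit algorithms with the same ratio and an additive loss proportional to the largest job weight.

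## 1 Introduction

A randomized online algorithm protects itself against an adversarial order by tossing coins. A deterministic algorithm in the random-order model (ROM) has no coins, but the adversary's multiset reaches it in uniformly random order. Borodin, Karavasilis and Zhang [1], extending [2], ask how far the second kind of randomness can replace the first. They conjecture that algorithms using one random bit can be simulated in the ROM with little loss.

Their main tool is a process called COMBINE. It outputs a bit when the first item different from the initial one arrives, and they bound its bias by $2-\sqrt2$. The timing matters, because a run of identical items can usually be handled greedily, whereas a new item forces a choice. The bias then enters each of their competitive ratios. For example, a 2-competitive knapsack algorithm becomes 2.414-competitive.

This raises two questions. How fair can a bit be if it is due that early? And must a simulation pay for the remaining unfairness?

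### 1.1 Our Results

We answer the first question to within $0.0002$ (Theorems 3 and 5). The bias in [1] is one-sided, meaning that $\Pr[b=1]\in[1/2,\beta]$. We also consider two-sided bias, where $\Pr[b=1]\in[1-\beta,\beta]$. For prompt processes on an infinite ordered domain, as $n\to\infty$, the bounds are as follows.

| Bias | Upper bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| One-sided | $2-\sqrt2\approx0.586$ | **0.5636** | **0.5634** |
| Two-sided | $2-\sqrt2\approx0.586$ | **0.522** | **0.52185** |

Our processes use one order comparison and a counter modulo 12. The analysis in [1] is also a large-input analysis, since it samples from an infinite population. Some dependence on $n$ is unavoidable: the multiset $\{a,a,c\}$ has three orders, so one output has probability at least $2/3$.

For the second question, we let the simulation act on a provisional seed and withdraw it if the next few arrivals are unfavorable. The seed that survives is exactly uniform and independent of the sequence given to the simulated algorithm. A bound on the bias alone would not provide this independence. This proves the conjecture of [1] for additive packing problems with revoking, with a loss that vanishes as $n\to\infty$, and extends it to any fixed number of bits (Theorem 6). A related argument handles real-time throughput (Theorem 9).

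| Problem | Det.-ROM in [1] | Det.-ROM here |
|---|---|---|
| *Packing with revoking, as $n\to\infty$* | | |
| General knapsack | 2.414 | $\mathbf{2+O(1/n)}$ |
| Proportional knapsack | 1.542 | $\mathbf{10/7+O(1/n)}$ |
| Weighted intervals, one length | 2.414 | $\mathbf{2+O(1/n)}$ |
| Weighted intervals, two lengths | 6 (distinct items only) | $\mathbf{4+O(1/n)}$ |
| *Real time, unit weights, with an additive constant* | | |
| Equal-length jobs, no recourse | 1.768 | **5/3** |
| Any-length jobs, resuming | $\approx311491$ | **258048** |
| *Real time, weighted, with an additive $O(w_{\max})$* | | |
| Monotone, C- or D-benevolent intervals, revoking | 2.414 | **2** |
| Equal-length jobs, restarting | 3.621 | **3** |

Every leading constant in the last column is the ratio of the randomized algorithm being simulated. The last two rows are improvements only when the largest weight $w_{\max}$ is small compared with the optimum. We do not treat the makespan problems of [1].

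## 2 Preliminaries

Items come from a totally ordered domain, such as $\mathbb R^d$ with the lexicographic order. Identical items have the same *type*. The adversary chooses a multiset of $n$ items, and these arrive in uniformly random order. Our algorithms are not told $n$.

If there are at least two types, the sequence begins with $a^kc$ for some $k\ge1$ and $c\ne a$. A deterministic process is **prompt** if it outputs its bit $b$ no later than the arrival of $c$. We often use the sign $\xi=2b-1$, so that $\Pr[b=1]=(1+\mathbb E\xi)/2$.

A process has *two-sided bias at most $\beta$* if $\Pr[b=1]\in[1-\beta-o(1),\,\beta+o(1)]$. It has *one-sided bias at most $\beta$* if $\Pr[b=1]\in[1/2-o(1),\,\beta+o(1)]$. Here $n\to\infty$, and the bounds must hold uniformly over multisets with at least two types.

A **$q$-seed algorithm** chooses uniformly among $q\ge2$ deterministic online algorithms $\mathrm{Alg}_0,\dots,\mathrm{Alg}_{q-1}$, none of which knows the input length. It is *strictly $\rho$-competitive*, where $\rho\ge1$, if every input sequence $\sigma$ satisfies
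$$\frac1q\sum_j\mathrm{Alg}_j(\sigma)\ge\frac{\mathrm{Opt}(\sigma)}{\rho}.$$
A 1-bit barely random algorithm is the case $q=2$.

## 3 Randomness Extraction

Let $e_k=+1$ if $k\bmod12\in\{2,6,7,8,9,10\}$, and let $e_k=-1$ otherwise. Thus
$$(e_2,\dots,e_{13})=(+,-,-,-,+,+,+,+,+,-,-,-).$$
These twelve signs sum to zero, and every partial sum $e_2+\dots+e_k$ lies in $[-2,3]$.

> **Processes TWO-SIDED and ONE-SIDED.** Read the prefix $a^kc$. Set $o=+1$ if $a<c$, and $o=-1$ otherwise.
>
> - TWO-SIDED returns $\xi=o\,e_k$.
> - ONE-SIDED returns $\xi=o$ if $k=1$, and $\xi=e_k$ otherwise.

ONE-SIDED is COMBINE with its alternating signs replaced by $(e_k)$. TWO-SIDED also uses the comparison after longer runs, so that the contributions of different types partly cancel.

For $0<p<1$, define
$$A(p)=\sum_{k\ge2}e_kp^k,\qquad R(p)=\frac{A(p)}p,\qquad g(p)=(1-p)A(p),\qquad G(p)=p^2-2p^3+2p^6.$$
Changing every sign from $e_6$ onward to $+1$ shows that $g\le G$.

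Let $p_1,\dots,p_d$ be the frequencies of the types, listed in increasing order of type. Put $L_i=\sum_{j<i}p_j$ and $U_i=\sum_{j>i}p_j$. We first express $\mathbb E\xi$ in these terms.

**Lemma 1.** *Suppose $d\ge2$. Up to an error of at most $35/n$, the value $\mathbb E\xi$ equals $\sum_i(U_i-L_i)A(p_i)$ for TWO-SIDED and $\sum_ig(p_i)$ for ONE-SIDED.*

*Proof.* The prefixes $ac$ and $ca$ are equally likely and give opposite signs, so $k=1$ contributes nothing.

Fix a type $a$ with $m=pn$ copies. Let $K$ be the number of initial successes when we draw without replacement from $n-1$ balls, of which $m$ are successes. If $c\ne a$ has frequency $p_c$, then for $k\le m$ the prefix $a^kc$ has probability
$$p_c\prod_{j<k}\frac{m-j}{n-1-j}=p_c\Pr[K\ge k].$$
Both formulas therefore become exact if $A(p)$ is replaced by $\tilde A=\mathbb E\sum_{k=2}^Ke_k$. The value $A(p)$ is the same expectation with $K$ replaced by $K'$, the number of initial successes in independent trials of probability $p$.

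Couple the two experiments draw by draw. Both succeed in their first $j$ draws with probability at most $p^j$. Their next success probabilities then differ by $|p-j(1-p)|/(n-1-j)$. With $h=\lfloor n/2\rfloor\ge n/3$, we obtain
$$\Pr[K\ne K']\le\frac2n\sum_{j<h}p^j\bigl(p+j(1-p)\bigr)+p^h\le\frac{4p}{n(1-p)}+\frac{p}{h(1-p)}\le\frac{7p}{n(1-p)}.$$
The partial sums of the signs lie in $[-2,3]$, so $(1-p)|\tilde A-A(p)|\le35p/n$. Now sum over the types, using $|U_i-L_i|\le U_i+L_i=1-p_i$. ∎

The following one-variable estimates are proved in Appendix A.

**Lemma 2.**

- (a) $A(p)>0$ on $(0,1)$.
- (b) $R(p)\le0.1508$ for $p\le0.2$, and $R(p)\le0.17$ for $p\le0.25$.
- (c) $A(p)\le(p-0.079)/4$ on $[0.2,0.5]$.
- (d) $g(p)\le0.0425$ on $[0.46,1)$.
- (e) On $[0.25,0.46]$, both $G(p)+0.0377(1-2p)^2$ and $G(p)+(0.921-2p)^2/16$ are less than $0.044$.
- (f) $g(p)\le0.1272\,p$ on $(0,1)$.

**Theorem 3.** *On every multiset of $n$ items with at least two types,*
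$$0.478-\tfrac{18}n\le\Pr[b=1]\le0.522+\tfrac{18}n\qquad\text{for TWO-SIDED},$$
$$\tfrac12-\tfrac{18}n\le\Pr[b=1]\le0.5636+\tfrac{18}n\qquad\text{for ONE-SIDED}.$$

*Proof.* Lemma 2(a,f) gives $0\le\sum_ig(p_i)\le0.1272$. With Lemma 1, this proves the second claim. For the first, we must show that $|D|\le0.044$, where
$$D=\sum_i(U_i-L_i)A(p_i)=\sum_{i<j}p_ip_j\bigl(R(p_i)-R(p_j)\bigr).$$
The last expression shows that, among all orderings of given frequencies, $|D|$ is largest when $R(p_1)\ge\dots\ge R(p_d)$. We assume this ordering, so $D\ge0$.

Put $y_i=1-2L_i$. Then $y_{i+1}=y_i-2p_i$ and $U_i-L_i=y_i-p_i$. The numbers $y_i-p_i$ decrease with $i$, and we let $m\ge1$ be the last index at which they are positive. Since $A>0$,
$$D\le\sum_{i\le m}(y_i-p_i)A(p_i)=\frac14\sum_{i\le m}(y_i^2-y_{i+1}^2)R(p_i).\tag{1}$$
If $p_1\le0.25$, telescoping and Lemma 2(b) give $D\le R(p_1)/4\le0.0425$.

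Suppose now that $p_1>0.25$, and write $y=1-2p_1$ and $z=p_2$. The first term of (1) is $g(p_1)$. Let $H$ be the sum of the other terms, so that $H=0$ if $m=1$. If $m\ge2$, then $z<y<0.5$, and telescoping gives $H\le R(z)y^2/4$. There are three cases.

1. If $z\le0.2$, Lemma 2(b) gives $H\le0.0377y^2$.
2. If $z>0.2$ and $m=2$, Lemma 2(c) gives $H\le(y-z)(z-0.079)/4\le(y-0.079)^2/16$.
3. If $z>0.2$ and $m\ge3$, then $z<y/2$. Lemma 2(c) gives $R(z)\le(1-0.158/y)/4$, so $H\le y(y-0.158)/16\le(y-0.079)^2/16$.

For $p_1\le0.46$, Lemma 2(e) now yields $D<0.044$. For $p_1>0.46$, either $H=0$ or case 1 applies with $0<y<0.08$. Lemma 2(d) then yields $D\le0.0425+0.0003<0.044$. ∎

We next show that these processes are nearly optimal, even among processes that use the numerical values of the items. The key point is that fairness on a type of frequency $2/3$ constrains the first few signs.

**Lemma 4.** *Let $F(p)=p^2+\sum_{k\ge3}\pm p^k$, with arbitrary signs. Then $(1-p)F(p)\ge p^2(1-2p)$ on $(0,1)$. If $F(2/3)\ge-0.03$, then also*
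$$(1-p)F(p)\ge G(p)-2p^8\qquad\text{for }0<p\le1/2.$$

*Proof.* Let $N$ be the set of indices $k\ge3$ with positive sign. Then
$$F(p)=\frac{p^2(1-2p)}{1-p}+2\sum_{k\in N}p^k,$$
which proves the first claim. If $F(2/3)\ge-0.03$, then
$$\sum_{k\in N}(2/3)^k\ge\frac29-0.015>\frac{448}{2187}=\sum_{k\ge6,\ k\ne7}(2/3)^k.$$
Hence $N$ contains an index at most 5, or it contains both 6 and 7. In either case $\sum_{k\in N}p^k\ge p^6+p^7$ for $p\le1/2$, which proves the second claim. ∎

**Theorem 5.** *On an infinite item domain, no prompt process has two-sided bias at most $0.52185$ or one-sided bias at most $0.5634$. This holds even if the process knows $n$.*

*Proof.* Suppose that such a process exists. For each $n$, its sign is a function $f_n(a,c,k)$. Color each pair $a<c$ by the finite vector $(f_n(a,c,k),f_n(c,a,k))_{k<n}$. Ramsey's theorem gives $n$ types on which $f_n(a,c,k)$ equals a sign $\alpha_k$ whenever $a<c$ and a sign $\gamma_k$ whenever $a>c$. We use only these types. By a diagonal argument, we pass to a subsequence of $n$ along which each $\alpha_k$ and $\gamma_k$ is eventually constant.

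On $n$ distinct items, $\mathbb E\xi=(\alpha_1+\gamma_1)/2$. This forces $\alpha_1=-\gamma_1$, so $k=1$ contributes nothing on any of our inputs. Define
$$P(p)=\sum_{k\ge2}\alpha_kp^k,\qquad Q(p)=\sum_{k\ge2}\gamma_kp^k.$$
Our inputs have at most four *heavy* types, with $\lfloor p_in\rfloor$ copies for fixed $p_i\le2/3$. All other items occur once. The prefix probabilities in Lemma 1 and dominated convergence give
$$\mathbb E\xi\longrightarrow\sum_{i\text{ heavy}}\bigl(U_iP(p_i)+L_iQ(p_i)\bigr),\tag{2}$$
where $U_i$ and $L_i$ are the limiting fractions of items above and below type $i$. For four types of frequency $1/4$, the limit is $\frac32(P+Q)(1/4)$.

*One-sided bias.* Every limit (2) lies in $[0,0.1268]$. Taking a single heavy type, either smallest or largest, shows that $P$ and $Q$ are nonnegative at $1/3$ and at $2/3$. Nonnegativity at $1/3$ forces $\alpha_2=\gamma_2=+1$. Hence the second part of Lemma 4 applies to both series. Four equally frequent types then give a limit of at least $4(G(1/4)-2\cdot4^{-8})>0.12683$, a contradiction.

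*Two-sided bias.* Every limit (2) has absolute value at most $0.0437$. By negating the output if necessary, assume that $\alpha_2=+1$. If also $\gamma_2=+1$, four equally frequent types give a limit of at least $1/8$, by Lemma 4. So $\gamma_2=-1$, and $C=-Q$ has leading sign $+1$.

The frequency vectors $(2/3,1/3)$ and $(1/3,2/3)$ give
$$\tfrac13P(2/3)-\tfrac23C(1/3)\ge-0.0437,\qquad\tfrac23P(1/3)-\tfrac13C(2/3)\le0.0437.$$
By Lemma 4, both $\frac23P(1/3)$ and $\frac23C(1/3)$ are at least $1/27$. Thus $P(2/3)$ and $C(2/3)$ exceed $-0.03$, and the second part of Lemma 4 applies to $P$ and $C$.

Finally, give the smallest type frequency $0.31$ and the next type frequency $0.22$, and let the remaining items be distinct. This input and its mirror image have limits
$$0.69P(0.31)+0.47P(0.22)-0.31C(0.22)$$
and
$$-0.69C(0.31)-0.47C(0.22)+0.31P(0.22).$$
Half their difference is at most $0.0437$. But with $M=(P+C)/2$, Lemma 4 shows that it equals
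$$0.69M(0.31)+0.16M(0.22)\ge0.038122+0.005604>0.0437,$$
a contradiction. ∎

Several ingredients of this paper have a long history. Balancing a geometric waiting time by a choice of signs is the fair duel problem, studied by Güntürk [8] and by Cooper and Dutle [5]. The use of Ramsey's theorem to reduce to order-invariant rules is standard; see Moran, Snir and Manber [14].

Without a deadline, exactly fair bits can be obtained from a biased coin by von Neumann's pairing [15]. That method was refined by Hoeffding and Simons [10] and by Elias [6], who ranks the arrangements of a block. The next section uses pairing and ranking, and its new part is the control of what is lost while waiting. In recent work on online algorithms, Li [13] obtains bits from pairs of randomly ordered vertices for graph coloring. Karisani et al. [12] obtain randomness from continuous arrival times in a secretary problem.

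## 4 Applications

By Theorem 5, a prompt bit that is also final must be biased. Our simulations avoid the bias by giving up finality (Section 4.1) or promptness (Section 4.2). Both follow [1] in treating the initial identical items greedily.

### 4.1 Knapsack, Interval Selection and Other Packing Problems

**Input:** A sequence of items with nonnegative values. A known family of feasible multisets is closed under taking sub-multisets.

**Output:** After each arrival, a feasible sub-multiset of the previous solution together with the new item.

**Objective:** To maximize the total value of the final solution.

**Theorem 6.** *Suppose that a packing problem with revoking, as defined above, has a strictly $\rho$-competitive $q$-seed algorithm. Then it has a deterministic ROM algorithm that does not know $n$ and satisfies*
$$\mathbb E[\mathrm{Alg}]\ge\Bigl(1-\frac{8q}n\Bigr)\frac{\mathrm{Opt}}\rho$$
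*on every multiset of $n$ items.*

A multiset of $q$ items that are not all identical has $M\ge q$ distinct arrangements. List them lexicographically, and call the first $q\lfloor M/q\rfloor$ of them *usable*. The *label* of a usable arrangement is its rank modulo $q$. More than half of the arrangements are usable, and all labels occur equally often. If $q-1$ of the items are identical, then $M=q$ and every arrangement is usable. A block of $q$ identical items is unusable.

The algorithm proceeds in *attempts*, each of which starts with an empty solution. Let $a$ be the first item of an attempt, and cut the attempt's input into blocks of length $q$. The *critical block* is the first block that contains an item other than $a$.

> **One attempt.**
>
> 1. Hold as many copies of $a$ as is feasible until some $c\ne a$ arrives. If $c$ is in the first block, go to step 3.
> 2. Suppose that the critical block begins with $a^ic$ and is preceded by $\ell$ copies of $a$. Let $j$ be the label of $a^ica^{q-1-i}$. Run $\mathrm{Alg}_j$ on $a^\ell c\,a^i$, adopt its solution, and follow it on further arrivals. If a second item other than $a$ arrives in the critical block, go to step 3. Otherwise follow $\mathrm{Alg}_j$ to the end of the input.
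> 3. Revoke everything and reject the rest of the critical block. If the block is usable with label $j$, run a fresh copy of $\mathrm{Alg}_j$ on all later items. If it is unusable, begin a new attempt with the next item.

Adopting the solution in step 2 is legal. Its copies of $a$ form a feasible multiset of size at most $\ell+i$, and step 1 has kept at least that many.

An attempt is *clean* if its critical block is complete, is not the first block, and contains exactly one item other than $a$. An attempt *fails* if its critical block is complete and unusable. For the analysis, we declare the following items *lost*:

- if the critical block is complete and the attempt is not clean, all items of the attempt up to the end of that block;
- if the input ends before the critical block is complete, all items of the attempt.

Let $\mathcal K$ be the multiset of items that are never lost.

**Lemma 7.** $\mathbb E[\mathrm{Alg}]\ge\mathbb E[\mathrm{Opt}(\mathcal K)]/\rho$.

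*Proof.* Consider the last attempt. If all its items are identical, step 1 is optimal on $\mathcal K$. If its critical block is incomplete or unusable, then $\mathcal K$ is empty.

In the remaining case the critical block is usable. Condition on this, on the block's position and multiset of items, and on the whole sequence outside the block. Rearranging the block does not affect earlier attempts. It also leaves the block critical and does not change whether the attempt is clean. So all usable arrangements are equally likely, and the label $j$ is uniform.

Let $\tau$ be the sequence after the block. Then $\mathrm{Alg}_j$ receives $a^\ell c\,a^{q-1}\tau$ if the attempt is clean, and $\tau$ otherwise. In both cases this is an ordering of $\mathcal K$ that is fixed by the conditioning. Strict competitiveness gives the claim. ∎

In the next lemma, identical copies are regarded as distinguishable objects.

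**Lemma 8.** *Each item $x$ is lost with probability at most $8q/n$.*

*Proof.* We use induction on $n$. The claim is trivial for $n\le8q$, so let $n>8q$.

*Step 1: the first attempt loses $x$ with probability at most $4q/n$.* If it loses $x$, one of the following four events occurs. We show that each has probability at most $q/n$.

(i) *The item $x$ is in the first block.* This has probability $q/n$.

(ii) *The critical block is incomplete.* Condition on the first item and fix an item of another type. That item must occupy one of the last $q-1$ positions, which has probability $(q-1)/(n-1)\le q/n$.

(iii) *The critical block is not the first block, and it contains both $x$ and another item whose type is not $a$.* Delete $x$ from the order. The position of the first item of type other than $a$ still falls within the critical block, so it identifies that block. Given the shortened order, there are thus at most $q$ possible positions for $x$. The event contains at most $q(n-1)!$ orders.

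(iv) *The item $x$ lies strictly between the first block and the critical block, and the critical block contains at least two items whose type is not $a$.* Let $y$ and $z$ be the first two such items. Remove $x$, move $y$ into its place, and close the gap left by $y$. In the resulting order, $y$ and $z$ are still the first two items of type other than $a$. The original order can be recovered from this order and the original distance between $y$ and $z$, which is less than $q$. The event again contains at most $q(n-1)!$ orders.

*Step 2: on every multiset, the first attempt fails with probability at most $1/2$.* We map the failing sequences injectively to sequences with a usable critical block.

If the critical block is nonconstant and unusable, rearrange it into a usable block. This can be done injectively because the usable arrangements are in the majority. The resulting block never has $q-1$ identical items.

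If the critical block is $c^q$, it is preceded by a block $a^q$. Swap the two items at their common boundary, so that the critical block becomes the usable block $a^{q-1}c$. This map is also injective, and its image is disjoint from that of the first map.

*Step 3: later attempts lose $x$ with probability at most $4q/n$.* Suppose that the first attempt fails after $T$ items and that $x$ has not yet arrived. Given these $T$ items, the others are in uniformly random order. By induction, $x$ is lost with conditional probability at most
$$\frac{8q}{n-T}=8q\cdot\Pr[x\text{ arrives last}\mid\text{the first }T\text{ items}].$$
Averaging, a later attempt loses $x$ with probability at most
$$8q\cdot\Pr[x\text{ arrives last, and the first attempt fails within the first }n-1\text{ items}].$$
Step 2, applied to the other $n-1$ items, bounds this by $8q\cdot\frac1n\cdot\frac12$. Adding the bound from Step 1 completes the induction. ∎

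*Proof of Theorem 6.* Fix an optimal solution for the whole multiset. Its items that are not lost form a feasible solution within $\mathcal K$. Lemma 8 therefore gives $\mathbb E[\mathrm{Opt}(\mathcal K)]\ge(1-8q/n)\mathrm{Opt}$. Now apply Lemma 7. ∎

Han, Kawase and Makino [9] give 1-bit algorithms with revoking that have strict ratio $2$ for general knapsack and $10/7$ for proportional knapsack. The 1-bit algorithm of Fung, Poon and Zheng [7] for weighted intervals of one length has strict ratio $2$ in any arrival order; we recall it in Section 5. For $n>16$, Theorem 6 gives deterministic ROM algorithms whose ratios are these numbers divided by $1-16/n$.

The assumption of revoking cannot be dropped. Without it, proportional knapsack has a 2-competitive 1-bit algorithm [9] but no deterministic ROM algorithm with a constant ratio [1].

### 4.2 Job Throughput Maximization

**Input:** Jobs $J_1,\dots,J_n$, revealed in this order at fixed release times $r_1\le\dots\le r_n$. The type of a job consists of its length, its nonnegative slack and its weight. As in [1], the types are randomly permuted among the release times.

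**Output:** A single-machine schedule, constructed in real time.

**Objective:** To maximize the weight of the jobs completed by their deadlines.

The *latest start* of a job is its release time plus its slack, and its deadline is its latest start plus its length. Intervals are jobs with zero slack. In this model the optimum depends on the permutation.

Call a class of instances *closed* if it is preserved by deleting a job, and by postponing a release time to at most the latest start while keeping the deadline. All the real-time classes in Section 1.1 are closed. We assume that every permutation of the input belongs to the class under consideration.

**Theorem 9.** *Consider a closed class in which all lengths are equal or a running job may be abandoned. If it has a strictly $\rho$-competitive 1-bit algorithm, then it has a deterministic real-time ROM algorithm with*
$$\mathbb E[\mathrm{Opt}]\le\rho\,\mathbb E[\mathrm{Alg}]+(\rho+4)\,w_{\max}.$$

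*Proof.* Let $a$ be the type of $J_1$, with length $p$ and weight $w$. Group the jobs into pairs $(J_1,J_2),(J_3,J_4),\dots$. Let $(J_{T-1},J_T)$ be the first pair with different types, and put $t=r_T$. Let the bit $b$ record which of the two types is smaller.

*The algorithm.* Before time $t$, run FIFO on the jobs of type $a$ and ignore all others. That is, whenever the machine is free, start the lowest-indexed released and unstarted job of type $a$ whose latest start has not passed. FIFO starts jobs in increasing order of index. Define the following sets:

- $\mathcal A$ consists of the jobs of type $a$ among $J_1,\dots,J_{T-2}$;
- $\mathcal G\subseteq\mathcal A$ consists of those started before $t$;
- $\mathcal E\subseteq\mathcal A$ consists of those with latest start at least $t$;
- $\mathcal P=\mathcal E\setminus\mathcal G$.

Both $\mathcal E$ and $\mathcal P$ are final segments of $\mathcal A$ in index order. Let $\mathcal J'$ consist of $\mathcal P$, released anew at time $t$, together with $J_{T+1},\dots,J_n$.

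From time $t$ onward, follow $\mathrm{Alg}_b$ on $\mathcal J'$. If a job is running at time $t$, abandon it if that is permitted. Otherwise all lengths are equal, so let it finish and omit the at most one job that $\mathrm{Alg}_b$ starts in $[t,t+p)$. In both cases,
$$\mathrm{Alg}\ge w|\mathcal G|+\mathrm{Alg}_b(\mathcal J')-w_{\max}.\tag{3}$$
If there is no unequal pair, take $t=\infty$, let $\mathcal A$ contain all jobs of type $a$, and let $\mathcal J'$ be empty.

*The bit is fair given $\mathcal J'$.* FIFO can start $J_{T-1}$ only after every job of $\mathcal A$ has started or expired. Swapping the types of $J_{T-1}$ and $J_T$ therefore preserves $T$, $\mathcal G$ and $\mathcal J'$, while it flips $b$. Hence
$$\mathbb E[\mathrm{Opt}(\mathcal J')]\le\rho\,\mathbb E[\mathrm{Alg}_b(\mathcal J')].\tag{4}$$

*Few jobs are ignored.* Let $Z$ be the number of jobs in neither $\mathcal A$ nor $\mathcal J'$. Let $W$ be the number of pairs of type other than $a$ in the initial run of equal pairs. Then $Z\le2W+2$.

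Given a permutation and one of these $W$ pairs, say $(J_{2i-1},J_{2i})$, swap the entries in positions $2$ and $2i$. In the new permutation, the first two unequal pairs are pairs $1$ and $i$. So both $i$ and the original permutation can be recovered. It follows that $\mathbb EW\le1$ and $\mathbb EZ\le4$.

*FIFO loses nothing else.* We claim that
$$\mathrm{Opt}\le w|\mathcal G|+\mathrm{Opt}(\mathcal J')+Zw_{\max}.\tag{5}$$
Take an optimal schedule that completes every job it processes, and delete the $Z$ ignored jobs. The jobs of $\mathcal A$ have equal lengths, and their release times and deadlines are ordered alike. We may therefore reassign the machine time spent on them so that they are served one after another in index order. Suppose that $x$ of them begin before $t$ and $y$ begin at or after $t$.

The $i$th job of FIFO on $\mathcal A$ has index and start time no greater than those of the $i$th job of $\mathcal A$ in this schedule. Indeed, by induction, the schedule's next job has a larger index than all of FIFO's earlier jobs, and it begins no earlier than their completion. FIFO thus starts that job, or one of lower index, at least as early.

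Comparing start times gives $x\le|\mathcal G|$. Comparing indices shows that the schedule contains at most $|\mathcal G\setminus\mathcal E|$ jobs from the initial segment $\mathcal A\setminus\mathcal E$. So $x+y\le|\mathcal G\setminus\mathcal E|+|\mathcal E|=|\mathcal G|+|\mathcal P|$. Together these bounds give
$$x+y\le|\mathcal G|+\min(y,|\mathcal P|).$$
Replace the last $\min(y,|\mathcal P|)$ scheduled jobs of $\mathcal A$, in order, by the last jobs of $\mathcal P$, whose deadlines are no earlier. Delete the other jobs of $\mathcal A$. The result is a feasible schedule for $\mathcal J'$, which proves (5).

Taking expectations in (5), and using (3), (4) and $\mathbb EZ\le4$, proves the theorem. ∎

The real-time entries in Section 1.1 follow from 1-bit algorithms with these strict ratios:

- $5/3$ for equal-length unit-weight jobs without recourse [4];
- $258048$ for unit-weight jobs with resuming ([11], with the constant as stated in [1]);
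- $2$ for monotone, C-benevolent and D-benevolent intervals with revoking [7];
- $3$ for equal-length weighted jobs with restarting [7].

## 5 Going Beyond One Bit

In [1], extracting more than one bit requires all items to be distinct. Theorem 6 has no such requirement. It simulates $r$ fair bits for a packing problem with revoking at a relative loss of at most $2^{r+3}/n$.

**Corollary 10.** *Fix $k$. Weighted interval selection with revoking and at most $k$ distinct lengths has a deterministic ROM algorithm with ratio $2k/(1-16k/n)$ for $n>16k$.*

*Proof.* We use the classification from [3, 7]. A seed is a pair $(i,e)\in\{1,\dots,k\}\times\{0,1\}$. Let $L$ be the $i$th distinct length to appear, if there is one. For each integer $h\equiv e\pmod2$, keep the heaviest interval of length $L$ that starts in the slot $[hL,(h+1)L)$. The kept intervals are disjoint.

Any feasible solution contains at most one interval of length $L$ starting in each slot. The values obtained by the $2k$ seeds therefore sum to at least $\mathrm{Opt}$. Apply Theorem 6 with $q=\rho=2k$. ∎

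For $k=2$ this gives $4+O(1/n)$ on arbitrary multisets, compared with the ratio 6 obtained in [1] for distinct intervals.

## 6 Conclusions

On an infinite domain, the best asymptotic bias of a prompt process lies in $[0.52185,0.522]$ in the two-sided sense and in $[0.5634,0.5636]$ in the one-sided sense. We have not identified the exact constants. For packing with revoking and for the throughput problems above, this bias need not enter the leading term of the competitive ratio.

Theorem 6 gives no guarantee for $n\le8q$, and it remains open whether knapsack with revoking has a deterministic ROM ratio of 2 for every $n$. We also do not know whether the theorem extends to algorithms that use unboundedly many random bits, or whether a comparable simulation exists for makespan minimization.

## Appendix A: Proof of Lemma 2

Put $v=p+p^2$ and $u=p^3(1+v)$. The partial sums of $e_2,\dots,e_{13}$ are $1,0,-1,-2,-1,0,1,2,3,2,1,0$. These are the coefficients of the polynomial $1-v^2+u^2$, so
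$$A(p)=\frac{p^2(1-p)(1-v^2+u^2)}{1-p^{12}}.\tag{6}$$

**(a)** We have $u\ge3p^4$. By Cauchy–Schwarz, $\sqrt{1+u^2}\ge(4+3u)/5\ge(4+9p^4)/5$. This exceeds $v$, because
$$4+9p^4-5v=9\bigl(p^2-\tfrac12\bigr)^2+\bigl(4p^2-5p+\tfrac74\bigr)>0.$$
Now apply (6).

**(b)** We have
$$R(p)\le\frac{G(p)}{p(1-p)}=p-p^2-p^3-p^4+\sum_{k\ge5}p^k.$$
On $(0,1/4]$, the right side has derivative at least $1-2p-3p^2-4p^3>0$. Its values at $0.2$ and $0.25$ are $0.1508$ and $65/384<0.17$.

**(c)** Write $p=0.2+s$ with $0\le s\le0.3$. Expanding gives
$$\tfrac14(p-0.079)(1-p)-G(p)=0.000072+0.00591s-0.098s^2+s^3\,(1.68-1.2s-2.4s^2-2s^3).$$
The last factor in parentheses is at least $1.05$. The quadratic $0.00591-0.098s+s^2$ has negative discriminant, so the whole expression is positive. The claim follows from $g\le G$.

**(d)** The convex function $G(p)/p^2=1-2p+2p^4$ is at most $0.17$, $0.125$, $0.084$ and $0.081$ at the points $0.46$, $0.5$, $0.55$ and $0.7$, respectively. On the three intervals between these points, $G$ is therefore at most $0.25\cdot0.17$, $0.3025\cdot0.125$ and $0.49\cdot0.084$. None of these exceeds $0.0425$.

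For $p\ge0.7$, consider the increasing function $4(v-1)/(v+1)$. At $p=0.7$, $0.8$ and $0.9$, it exceeds $0.8^6$, $0.9^6$ and $1$, respectively. It is thus at least $p^6$ throughout $[0.7,1)$, which is equivalent to $v^2-1\ge u^2/4$. With $t=p^3$, equation (6) and the AM–GM inequality give
$$g(p)\le\frac34\cdot\frac{t^{8/3}(1-t)}{1+t+t^2+t^3}\le\frac3{16}\,t^{7/6}(1-t).$$
The right side is largest at $t=7/13$, where it is less than $0.0421$.

**(e)** The function $G''(p)=2-12p+60p^4$ is convex and is less than $-3/4$ at both $0.25$ and $0.46$. Each function $F$ in the claim therefore has $F''\le-1/4$ on this interval. Hence $F(p)\le F(p_0)+2F'(p_0)^2$ for any $p_0$ in the interval. We choose $p_0$ as follows.

| $F(p)$ | $p_0$ | $F(p_0)$ | $F'(p_0)$ |
|---|---|---|---|
| $G(p)+0.0377(1-2p)^2$ | $0.33$ | $0.043967\ldots$ | $0.00229\ldots$ |
| $G(p)+(0.921-2p)^2/16$ | $0.315$ | $0.043959\ldots$ | $-0.00088\ldots$ |

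In both cases, $F(p)<0.04397+2(0.003)^2<0.044$.

**(f)** For $p\ge0.46$, this follows from (d). On $(0,0.46]$, the function $\psi(p)=G(p)/p=p-2p^2+2p^5$ satisfies $\psi''\le-0.1$. Also $\psi(0.262)<0.127182$ and $|\psi'(0.262)|<0.001$. Therefore $\psi(p)<0.127182+5(0.001)^2<0.1272$. ∎
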